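# Undecidability of Convergence and Divergence of Adam on Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adam converges on some problems and diverges on others, and much work has sought the condition that separates the two cases. We prove that no checkable condition exists, even for noise-free linear regression with condition number one. For any $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$ we construct a fixed integer data matrix with the following property. Given the labels, it is undecidable whether Adam converges to the solution with probability at least $0.99$ or diverges to infinity with probability at least $0.99$. The same matrix works for every $\epsilon>0$ and every learning rate $\alpha t^{-\gamma}$ with $0<\gamma\le1$. More generally, every recursively enumerable set is, up to finitely many exceptions, the set of convergent instances along a polynomial family of labels. On convergent instances the loss can first rise above any computable bound. The proof uses exact cancellations in the mean update of Adam to run a register machine for an unlimited time.

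## 1 Introduction

Training a model usually means minimizing an average $F(w)=\frac1N\sum_{n=1}^Nf_n(w)$ over $w\in\mathbb R^d$, using the gradient of one randomly drawn term at a time. The most common method for this task is Adam (Kingma and Ba, 2015), shown in Algorithm 1.

> **Algorithm 1: Adam**
>
> **Require:** $w_1$, $\beta_1\in[0,1)$, $\beta_2\in(0,1)$, $\epsilon>0$, and $\alpha_t=\alpha t^{-\gamma}$ with $\alpha>0$, $0<\gamma\le 1$. Set $m_0=v_0=0$.
>
> **For** $t=1,2,\dots$
> 1. Draw $n_t$ uniformly and independently, and set $g_t=\nabla f_{n_t}(w_t)$.
> 2. Set $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$.
> 3. Set $w_{t+1}=w_t-\alpha_tm_t/D(v_t)$.

Operations are coordinatewise, and $D(v)$ is either $\sqrt{v+\epsilon}$ or $\sqrt v+\epsilon$. Our results hold for both choices, with or without bias correction. The case $\beta_1=0$ is RMSProp.

Reddi et al. (2018) showed that Adam can fail on convex problems. Wang and Klabjan (2022) gave unconstrained, strongly convex examples, even with batch size $N-1$. In the other direction, there are many sufficient conditions for convergence, involving the batch size, the noise or $\beta_2$. Behind both lines of work is one question: given a problem and the hyper-parameters, does Adam converge?

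We show that no algorithm can answer this question. Our problems are linear regressions with exact labels, and $F$ is a multiple of $\|w-w^*\|^2$. Gradient descent solves them in one step, and the gradient variance vanishes at $w^*$. On these problems Adam executes a prescribed program while moving away from $w^*$. If the program halts, Adam turns around and converges. Otherwise it escapes to infinity.

We make three contributions. 1. We realize every recursively enumerable set as a convergence set of Adam, and deduce that convergence is undecidable. 2. We show that no computable function of the data bounds how far the loss rises before Adam recovers. 3. We identify exact relations among the errors made when Adam imitates a polynomial vector field, and we design a machine on a bounded domain that tolerates such errors forever.

Section 2 reviews the literature and Section 3 states the main results. Section 4 explains the mechanism and Section 5 describes the construction. The proofs are in the appendix.

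## 2 Literature Review

**Convergence of Adam:** The examples of Reddi et al. (2018) and Wang and Klabjan (2022) exploit the fact that Adam gives large gradients less than proportional weight. We use the same effect. Heilman and Mohanty (2026) give further online counterexamples. Instability of sign-based regression updates goes back to Dasgupta and Johnson (1986).

Shi et al. (2021) and Zhang et al. (2026) prove convergence under a growth condition when $\beta_2$ exceeds a threshold that depends on the problem class. They also give divergent examples for small $\beta_2$. Dereich and Jentzen (2024) introduce the Adam vector field, which describes the mean update. Dereich et al. (2025) characterize convergence for the loss $\|w-\xi\|^2$ with two-point data by symmetry of the data. Dereich, Do and Jentzen (2026) prove that Adam stays bounded for strongly convex losses whose gradient noise grows slowly in $\|w\|$. In regression the noise grows linearly, so their assumptions do not apply.

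These works give sufficient conditions, counterexamples, or characterizations for special families. We show that an effective characterization is impossible for any family that contains linear regression.

**Computation by dynamical systems:** Stability is undecidable for saturated linear systems (Blondel et al., 2001). Polynomial differential equations can simulate Turing machines (Graça et al., 2008), and analytic systems can have non-computable basins of attraction (Graça and Zhong, 2015). Andrade et al. (2023) prove Turing completeness of replicator dynamics in games.

The closest work on optimizers is by Chatziafratis et al. (2019). They prove that predicting fine details of online gradient descent is PSPACE-hard for soft-margin support vector machines with adversarially ordered data. They remark that such a result appears impossible for that method on least squares. Our result concerns least squares, independent sampling and convergence itself, and it gives undecidability.

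We borrow three ideas. The first is the ODE method of stochastic approximation (Benaïm, 1999). The second is to obtain monomials from finite differences of a non-polynomial function (Leshno et al., 1993). The third is to realize a graph by saddles with growing passage times (May and Leonard, 1975; Ashwin and Postlethwaite, 2013).

## 3 Undecidable Examples for Stochastic Adam

For a matrix $X$ with rows $a_1,\dots,a_N$ and a vector $w^*$, let $\mathbf{LS}(X,w^*)$ be the problem with labels $Xw^*$ and losses
$$f_n(w)=\tfrac12\big(a_n^\top w-a_n^\top w^*\big)^2 .$$
We call $X$ *whitened* if $X^\top X$ is a positive multiple of the identity. A set $S\subseteq\mathbb N$ is *recursively enumerable* if some program halts exactly on the inputs $c\in S$. We fix a register program for $S$, as described in Section 5, and write $k(c)$ for its running time.

**Theorem 3.1.** *Let $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$, and let $S$ be recursively enumerable. There exist a whitened integer matrix $X$ and a polynomial map $w^*:\mathbb N\to\mathbb Z^d$ such that, for all $\epsilon>0$, $\alpha>0$ and $\gamma\in(0,1]$, the following holds almost surely. For every sufficiently large $c$ and every initial point with $\|w_1\|\le c$, Adam on $\mathbf{LS}(X,w^*(c))$ satisfies*
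$$w_t\to w^*(c)\quad\text{if }c\in S,\qquad\qquad \|w_t\|\to\infty\quad\text{if }c\notin S .$$
*In the first case, $\sup_tF(w_t)\ge e^{k(c)}F(w_1)$.*

The same sequence $(n_t)$ is used for all $c$. The threshold on $c$ may depend on this sequence and on the hyper-parameters.

Now fix all hyper-parameters and take $w_1=0$. Call a label vector *convergent* if $\mathbb P(w_t\to w^*)\ge0.99$, and *divergent* if $\mathbb P(\|w_t\|\to\infty)\ge0.99$.

**Corollary 3.2.** *There is a whitened integer matrix $X$, depending only on $(\beta_1,\beta_2)$, for which no algorithm distinguishes convergent from divergent integer label vectors. Moreover, no recursively enumerable set contains all divergent label vectors and no convergent one.*

Thus every sound system of checkable divergence certificates misses some divergent instance. A large increase of the loss is not such a certificate.

**Corollary 3.3.** *Let $X$ be the same matrix, and let $B$ be any computable function of the labels. For infinitely many integer label vectors, with probability at least $0.99$, Adam converges and $\sup_tF(w_t)>B\cdot F(w_1)$.*

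The results extend to two models of large batches. The second adapts the leave-one-out construction of Wang and Klabjan (2022).

**Corollary 3.4.** *Theorem 3.1 also holds (i) for every batch size $b$, when the data are split into fixed batches and one batch is drawn per step, and (ii) for uniformly random batches of size $N-1$, when the $f_n$ may be arbitrary quadratics with the same average $F$.*

The matrix depends on $(\beta_1,\beta_2)$, so there is no conflict with theorems that choose $\beta_2$ after the problem. What is impossible is to decide, problem by problem, whether a given pair such as $(0.9,0.999)$ converges. Our dimensions are very large, and arithmetic is exact. We do not treat constant learning rates, reshuffling, or uniformly random batches of intermediate size.

## 4 Motivation

From now on we translate $w$ so that $w^*=0$, and we let the entries of $X$ have modulus in $[1,2]$. For $R>0$ we have $D(R^2v)=D(R^2)D_\theta(v)$, where for the two choices of $D$
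$$D_\theta(v)=\sqrt{(1-\theta)v+\theta},\quad\theta=\frac{\epsilon}{R^2+\epsilon},\qquad\text{or}\qquad D_\theta(v)=(1-\theta)\sqrt v+\theta,\quad\theta=\frac\epsilon{R+\epsilon}.$$
Thus $\theta=\theta(R)$ measures the weight of $\epsilon$ at scale $R$. Put $\pi_j=(1-\beta_1)\beta_1^j$, $\omega_j=(1-\beta_2)\beta_2^j$ and
$$U_\theta(g_0,g_1,\dots)=\frac{\sum_{j\ge0}\pi_jg_j}{D_\theta\big(\sum_{j\ge0}\omega_jg_j^2\big)} .$$
Let $a$ be a uniformly random row. Let $H(w,\theta)$ be the mean of $U_\theta$ when the $g_j$ are independent copies of $a\,a^\top w$. Up to sign and scaling, this is the vector field of Dereich and Jentzen (2024).

A *size function* $R(w)$ is Lipschitz, positively homogeneous of degree one, and positive for $w\neq0$. For a time constant $\Lambda>0$, the mean equation is
$$w'=-\Lambda^{-1}R\,H(w/R,\theta(R)).\tag{1}$$
Let $\mathcal O$ be the set of $w\ne0$ with $\min_n|a_n^\top w|>\frac23R(w)$ or $\theta(R(w))>\frac23$.

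**Theorem 4.1.** *Fix $X,R,\Lambda$ and the hyper-parameters. Almost surely there is a finite $C$ such that the following holds for every $w_1\in\mathcal O$ with $R_1:=R(w_1)\ge C$. There is a continuous piecewise linear path $w(\tau)$ with $\|w(0)-w_1\|\le CR_1^{1/2}$ which, until it first leaves $\mathcal O$, satisfies*
$$\big\|w'+\Lambda^{-1}R\,H(w/R,\theta(R))\big\|\le CR\,\min\{R^{-1/13},R_1^{-\gamma/13}\}.\tag{2}$$
*If the path never leaves $\mathcal O$, it is defined for all $\tau\ge0$, its vertices are iterates $w_{t_j}$, and $\|w_t-w_{t_j}\|\le\frac12\|w_{t_j}\|$ for $t_j\le t\le t_{j+1}$.*

Hence the relative sampling error decays exponentially whenever $R$ grows exponentially in $\tau$. It remains to shape $H$.

For a law $\nu$ on $[\frac12,4]$ and independent $G_i\sim\nu$, define the odd function
$$\varphi_{\nu,\theta}(r)=\sum_{j\ge0}\pi_j\,\mathbb E\frac{r}{D_\theta\big(\omega_jr^2+\sum_{i\ne j}\omega_iG_i^2\big)} .$$
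Conditioning on one gradient at a time gives
$$H_i(w,\theta)=\mathbb E\,\varphi_{\nu,\theta}(a_i\,a^\top w),\qquad \nu=\text{the law of }|a_i\,a^\top w| .\tag{3}$$
Here $a_i$ is coordinate $i$ of the random row.

Suppose a block of a row has entries $\pm1$ and $\pm K$. Let all its entries sum to $M\ell$, and let those of modulus $K$ sum to $M\Gamma$. For every odd $\varphi$,
$$\sum_{i\in\text{block}}\varphi(a_ir)=M\big(\ell\varphi(r)-\Gamma\psi(r)\big),\qquad\psi(r):=\varphi(r)-\varphi(Kr)/K .\tag{4}$$
If $w$ is constant on the block, the residual $a^\top w$ depends on $\ell$ but not on $\Gamma$. We can therefore choose separately what a row reads from a block and what it writes to it. For SGD, $\varphi$ is linear and $\psi=0$, so this freedom is absent.

Finite differences of $\psi$ produce monomials:
$$2^{-p}\sum_{\sigma\in\{\pm1\}^p}\sigma_1\cdots\sigma_p\,\psi\Big(1+h\sum_l\sigma_lt_l\Big)=h^pt_1\cdots t_p\cdot2^{-p}\!\int_{[-1,1]^p}\!\psi^{(p)}\Big(1+h\sum_ls_lt_l\Big)ds .\tag{5}$$
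Approximation alone is not enough for our purpose. Far from the solution Adam essentially sees only the direction of $w$, which lies in a compact set. On a compact set, arbitrary errors of a fixed size destroy unbounded memory (see Asarin and Bouajjani, 2001).

The errors in (5) are not arbitrary. The right side vanishes exactly when one variable vanishes, and equal arguments receive equal factors. Our machine relies only on these two properties.

## 5 Programming Adam

**The program.** Every recursively enumerable set is the halting set of a register machine started from $(c,0,\dots,0)$, using increments, decrements and zero tests (Minsky, 1967). Registers hold nonnegative integers. With one spare register, we may assume that each state $q$, other than the halting state $\star$, has one of three types:

- an *idle* state, which does nothing;
- an *assignment* $\Xi_i\leftarrow\Xi_j+a$, with $i\ne j$ and $a\in\{-1,0,1\}$;
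- a *test*, which moves to $\operatorname{next}(q,+)$ if $\Xi_i>0$ and to $\operatorname{next}(q,-)$ otherwise.

For the first two types, $\operatorname{next}(q,+)=\operatorname{next}(q,-)$. We insert three new idle states on every edge and before the start. Then any four consecutive states on a path are distinct, and at most one of them is not idle.

**The machine.** Its variables are $y=(x,z,s)\in\mathcal C:=[-7,7]^J$. Register $i$ is stored as the ratio $x_i/x_0$. There is one variable $z_q$ for each state, and $s$ is a shutdown timer.

Let $A_qx=(x_j+ax_0-x_i)\mathbf e_i$ for an assignment, and $A_q=0$ otherwise. Let $L_q(x)=2x_i-x_0$ for a test of register $i$, and $L_q(x)=x_0$ otherwise. With $[t]=\min\{1,\max\{0,t\}\}$, put
$$\mathrm{on}_q=\max\Big\{[\,|z_q|-1],\ \max_{\operatorname{next}(p,\sigma)=q}[\sigma z_p-3]\Big\},$$
$$\mathrm{off}_q=\max\Big\{[\,|z_q|-5],\ \max_\sigma[\,|z_{\operatorname{next}(q,\sigma)}|-3]\Big\}\quad(q\neq\star),\qquad \mathrm{off}_\star=\max\{[\,|z_\star|-5],[4s-1]\},$$
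$$\mu_q(z,s)=-10+11\min\{\mathrm{on}_q,1-\mathrm{off}_q\}\in[-10,1].$$

Fix a constant $C_0$. A Lipschitz path is an *imperfect solution with forcing* $\Delta(\tau)$ if, at almost every time,
$$\begin{aligned}x'&=-\chi_1x+\sum_q\chi_qz_q^2A_qx+E_x,\\ z_q'&=\tilde\mu_qz_q+\chi_2L_q(x)+E_q,\\ s'&=(\chi_3z_\star-\chi_4s)/100+E_s.\end{aligned}\tag{6}$$
Here every $\chi$ is within $10^{-3}$ of $1$, $|\tilde\mu_q-\mu_q|\le10^{-3}$, and $\|E\|\le C_0\|x\|^2+\Delta(\tau)$. The coefficients may vary arbitrarily in time.

In this system, the current state amplifies its successor from a tiny seed $L_q(x)$, whose sign carries the result of a test. The vector $x$ shrinks, so amplification takes longer at each step. Each assignment therefore has more time to settle, and the errors are summable.

Let $q_0,q_1$ be the first two states. Let $y^c$ be the point with
$$x=c^{-10}(1,c,0,\dots,0),\qquad z_{q_0}=4,\qquad z_{q_1}=c^{-10},$$
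and all other coordinates zero. Put $\Omega=\{y\in\operatorname{int}\mathcal C:\max_q|z_q|>2\}$. Call a point *$\Delta$-final* if $z_\star=3$, $z_p\in[3,6]$ for one predecessor $p$ of $\star$, $|s|\le\frac1{20}$, and all other coordinates have modulus at most $\Delta$.

**Theorem 5.1.** *Fix $C_0$ and $\Delta>0$, and let $c$ be sufficiently large. Suppose $y(\tau)$ starts within $c^{-20}$ of $y^c$ and is an imperfect solution with forcing $c^{-20}e^{-3\tau}$ until it first leaves $\Omega$. If $c\notin S$, it never leaves $\Omega$. If $c\in S$, it reaches a $\Delta$-final point at some time $T\ge k(c)$ before leaving $\Omega$.*

**Lemma 5.2.** *For all $C_0$ and $r>0$ there are $T',\Delta>0$ with the following property. If a path starts at a $\Delta$-final point and is an imperfect solution with forcing $\Delta$ while in $\mathcal C$, then it stays in $\operatorname{int}\mathcal C$ on $[0,T']$, and $\|y(T')\|<r$.*

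**The data.** We represent each machine variable by a block of weights and use one more block for the scale $R$. The variable $\zeta$ below records how far the weights are from being constant on blocks.

**Theorem 5.3.** *There are a whitened rational matrix $X$ with entries $\pm1,\pm K$, where $1<K<2$, a size function $R$, constants $\Lambda,\theta_0,\zeta_0>0$, and affine coordinates $(y,\zeta)$ for $w/R$ with the following properties. On the region $y\in\mathcal C$, $\|\zeta\|\le\zeta_0$, the function $R$ is linear, all $a_n^\top w/R$ lie in $[0.7,1.3]$, and (1) reads*
$$y'=\mathcal Y(y,\zeta,\theta),\qquad\zeta'=\mathcal Z(y,\zeta,\theta),\qquad(\log R)'=\mathcal G(y,\zeta,\theta).$$
*The right sides are smooth for $\theta\in[0,1]$, and:*

1. *For $\theta\le\theta_0$, the field $\mathcal Y(y,0,\theta)$ has the form (6) with $\|E\|\le C_0\|x\|^2$ for some $C_0$. Also $\mathcal G(y,0,\theta)\ge59$ on $\Omega$.*
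2. *$\mathcal Z(y,0,\theta)=0$ and $\langle\zeta,\mathcal Z\rangle\le-\mathcal G\|\zeta\|^2+C\|\zeta\|^3$.*
3. *$\mathcal Y(0,0,\theta)=0$ and $\mathcal G(0,0,\theta)<0$ for all $\theta\in[0,1]$. At $(0,0,0)$, all eigenvalues of the Jacobian of $(\mathcal Y,\mathcal Z)$ in $(y,\zeta)$ are negative.*
4. *The point $w$ with $R=1$ and $\zeta=0$ is an affine function of $y$ with rational coefficients.*

Theorem 3.1 follows by combining these statements. While the program runs, $R$ grows fast enough to make the sampling error harmless. If the program halts, the machine switches off and $R$ decreases to zero.

## Appendix A Proofs

### A.1 Technical Lemmas

We write $W_1$ for the Wasserstein distance and $\delta_1$ for the point mass at $1$. The constant $C$ may change from line to line.

**Lemma A.1.** *For $|r|\le4$ and $p\ge0$,*
$$|\varphi^{(p)}_{\nu,\theta}(r)|\le C_p,\qquad|\varphi^{(p)}_{\nu,\theta}(r)-\varphi^{(p)}_{\nu',\theta'}(r)|\le C_p\big(W_1(\nu,\nu')+|\theta-\theta'|\big),\qquad\varphi'_{\nu,\theta}(r)\ge1/C .$$
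*Moreover, $\varphi_{\delta_1,\theta}(1)=1$ and $\varphi'_{\delta_1,\theta}(1)\ge\beta_2$.*

**Proof:** The sum $V=\sum_{i\ne j}\omega_iG_i^2$ lies in $[\beta_2/4,16]$. Hence $r/D_\theta(\omega r^2+V)$ is smooth on a compact set containing all relevant $(r,\theta,\omega,V)$. Coupling the $G_i$ gives $\mathbb E|V-V'|\le8W_1(\nu,\nu')$. This proves the first two bounds.

Both choices of $D_\theta$ satisfy $2vD_\theta'(v)\le D_\theta(v)$. With $v=\omega r^2+V$, the derivative in $r$ is therefore at least $V/(vD_\theta(v))$. For $\nu=\delta_1$ and $r=1$, we have $v=D_\theta(v)=1$ and $V\ge\beta_2$. ∎

**Lemma A.2.** *For every $P\ge1$ there are rationals $K\in(1,2)$, $\lambda\in(1,K)$ and $\iota>0$ such that the following holds. Put $\rho=\frac{\lambda^2-1}{K^2-1}$ and $\nu_*=(1-\rho)\delta_1+\rho\delta_K$. Then:*

1. *$\psi^{(p)}_{\nu_*,0}(1)\ne0$ for $1\le p\le P$;*
2. *$\kappa(\theta):=\lambda^2\varphi_{\nu_*,\theta}(1)-\iota\psi_{\nu_*,\theta}(1)>0$ for all $\theta\in[0,1]$;*
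3. *$\kappa(0)<\int t^2\varphi'_{\nu_*,0}(t)\,d\nu_*(t)$.*

**Proof:** By Lemma A.1, it suffices to obtain these strict conditions for $\lambda=1$ and $\nu_*=\delta_1$, and then increase $\lambda$ slightly. The function
$$\varphi(r)=\varphi_{\delta_1,0}(r)=\sum_j\pi_j\,r\,(1-\omega_j+\omega_jr^2)^{-1/2}$$
is holomorphic on the strip $|\operatorname{Im}r|<\sqrt{\beta_2}/2$. It is odd and nonzero, and $\varphi(r)/r\to0$ as $r\to\infty$. So it is not a polynomial.

It follows that $r^{p-1}\varphi^{(p)}(r)$ is nonconstant. For $p=1$ this is immediate. For $p\ge2$ the function vanishes at $0$ but not identically. Hence $\psi^{(p)}(1)=\varphi^{(p)}(1)-K^{p-1}\varphi^{(p)}(K)$ vanishes for only finitely many $K\in[1,2]$. Choose a rational $K\in(1,2)$ that avoids these values for all $p\le P$.

Next,
$$\psi_{\delta_1,\theta}(1)=1-\sum_j\frac{\pi_j}{D_\theta(1+\omega_j(K^2-1))}$$
is positive at $\theta=0$ and nonincreasing in $\theta$. Choose a rational $\iota$ with $1-\beta_2<\iota\psi_{\delta_1,0}(1)<1$. Then $\kappa(\theta)>0$ for all $\theta$, and $\kappa(0)<\beta_2\le\varphi'(1)$. ∎

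### A.2 Proof of Theorem 4.1

Call $(w,\theta)$ *regular* if $R(w)=1$ and either $\min_n|a_n^\top w|\ge\frac12$ or $\theta\ge\frac12$. Put $\beta=\max\{\beta_1,\sqrt{\beta_2}\}$.

The numerator of $U_\theta$ is linear in $g$. Its denominator is a 1-Lipschitz function of a weighted $\ell^2$ norm of $g$, and it is bounded below if $|g_0|\ge\frac12$ or $\theta\ge\frac12$. For two such inputs with $\sum_j\beta^j|g_j|$ bounded, we obtain
$$|U_\theta(g)-U_{\theta'}(g')|\le C\Big(|\theta-\theta'|+\sum_j\beta^j|g_j-g_j'|\Big).\tag{7}$$

***Bounding the sampling error:*** Extend $(n_t)$ to an i.i.d. sequence indexed by $\mathbb Z$. Let $\widehat U_t(w,\theta)$ be $U_\theta$ evaluated at $g_j=a_{n_{t-j}}a_{n_{t-j}}^\top w$. We claim that almost surely there is $Z<\infty$ with
$$\Big\|\sum_{i=t}^{t+B-1}\big(\widehat U_i(w,\theta)-H(w,\theta)\big)\Big\|\le Z\sqrt{B\log(1+tB)}\tag{8}$$
for all $t,B\ge1$ and all regular $(w,\theta)$.

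McDiarmid's (1989) inequality states that $\mathbb P(|f-\mathbb Ef|\ge u)\le2\exp(-2u^2/\sum_j c_j^2)$ if changing the $j$-th independent variable changes $f$ by at most $c_j$. It extends by a limit to countably many variables when $\sum_jc_j<\infty$.

By (7), each coordinate of the sum in (8) has $c_j\le C\min\{1,\beta^{t-j}\}$ for $j<t+B$, so $\sum_jc_j^2\le CB$. Take a $1/B$-net of the regular set with at most $CB^{d+1}$ points. The probability that (8) fails with a fixed constant $Z$, at some net point and some $(t,B)$, is at most
$$\sum_{t,B\ge1}CB^{d+1}(1+tB)^{-Z^2/C}.$$
This tends to zero as $Z\to\infty$. Passing from the net to all regular points changes the sum by at most $C$, which proves the claim. The rest of the proof is deterministic, and $C$ may depend on $Z$.

***Bounding one step:*** Write $R_t=R(w_t)$, $\theta_t=\theta(R_t)$ and $\eta_t=\alpha_t/D(R_t^2)$. With $g_j=0$ for $j\le0$,
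$$w_{t+1}-w_t=-\eta_tR_t\,U_{\theta_t}(g_t/R_t,\,g_{t-1}/R_t,\dots).$$
Fix $\varrho>1$ with $\beta\varrho^2<1$. Suppose the pairs $(w_j/R_j,\theta_j)$ are regular for $j\le t$, and $R_{j+1}/R_j\in[1/\varrho,\varrho]$ for $j<t$. Then $\|g_{t-j}\|\le C\varrho^jR_t$, and so
$$\|w_{t+1}-w_t\|\le C\eta_tR_t\le C\alpha_t .\tag{9}$$
In particular, $R_t\ge R_1/2$ for $t\le R_1/C$. For later $t$ we use $\eta_t\le\alpha_t/D(0)$. Together these give
$$\eta_t\le C\min\{R_t^{-1},R_1^{-\gamma}\}.\tag{10}$$
For large $R_1$, the ratio bound therefore propagates by induction as long as the iterates are regular.

We also have $\eta_{t-j}\le(1+j)\varrho^j\eta_t$, and thus $\|w_{t-j}-w_t\|\le Cj(1+j)\varrho^{2j}\eta_tR_t$. By (7),
$$w_{t+1}-w_t=-\eta_tR_t\big(\widehat U_t(w_t/R_t,\theta_t)+O(\eta_t+\beta^t)\big).\tag{11}$$
Bias correction preserves (9) and changes only the $O(\beta^t)$ term in (11).

***Constructing the path:*** Start at $t_0=\lceil R_1^{1/2}\rceil$. By (9), $\|w_{t_0}-w_1\|\le CR_1^{1/2}$, and all iterates up to $t_0$ are regular. For $t\ge t_0$ we have $R_t\le Ct^2$, and hence $t^{-3}/C\le\eta_t\le Ct^{-\gamma}$.

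At a vertex $w_t\in\mathcal O$, take $B=\lceil\eta_t^{-1/6}\rceil\le Ct^{1/2}$. During the next $B$ steps, $w$ changes by $O(B\eta_tR_t)$ and $\theta$ by $O(B\eta_t)$, so the iterates remain regular. The learning rate changes by a factor $1+O(B/t)=1+O(1/B)$. Summing (11) and using (8) gives
$$w_{t+B}-w_t=-B\eta_tR_t\Big(H(w_t/R_t,\theta_t)+O\Big(B\eta_t+\frac1B+\sqrt{\frac{\log(1/\eta_t)}B}\Big)\Big).$$
The error is $O(\eta_t^{1/13})$. Join $w_t$ to $w_{t+B}$ linearly in time $\Lambda B\eta_t$. Then (7) and (10) give (2).

If the path stays in $\mathcal O$, its total duration is comparable to $\sum_{t\ge t_0}\eta_t$. This sum diverges, because $\eta_t\ge\alpha_t/\big(C(R_1+\sum_{j\le t}\alpha_j)\big)$ and $\sum_t\alpha_t=\infty$. ∎

### A.3 Proof of Theorem 5.1

Let $q_0,q_1,\dots$ be the run on input $c$, and let $\Xi^k$ be the registers on arrival at $q_k$. Put $\sigma_k=-1$ if $q_k$ tests a zero register, and $\sigma_k=1$ otherwise. Then
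$$q_{k+1}=\operatorname{next}(q_k,\sigma_k),\qquad\|\Xi^k\|_\infty\le c+k,\qquad\sigma_kL_{q_k}(1,\Xi^k)\ge1 .$$
References to $q_{-1}$ or to states after $\star$ are to be omitted.

Put $u=x_0$ and $\xi_i=x_i/u$. Call $q$ *asleep* when $|z_q|\le u^{3/4}$. Let $T_0=0$, and let $T_{k+1}$ be the first time after $T_k$ at which $|z_{q_{k+1}}|=3$. *Stage $k$* is the interval $[T_k,T_{k+1}]$, and $u_k=u(T_k)$. Terms $o(1)$ tend to zero as $c\to\infty$, uniformly in $k$ and $\tau$.

We prove by induction that at time $T_k$:

- **(a)** $3\le\sigma_jz_{q_j}\le6$ for $j=k-1,k$;
- **(b)** all other states are asleep;
- **(c)** $\sigma_{k+1}z_{q_{k+1}}>0$.

We also prove that throughout stage $k$:

- **(I)** $\frac12c^{-10}e^{-1.1\tau}<u<2c^{-10}e^{-0.9\tau}$, $\ \|\xi\|_\infty<u^{-1/8}$ and $|s|<\frac14$;
- **(II)** all states except $q_{k-1},q_k,q_{k+1}$ are asleep;
- **(III)** $\sigma_jL_{q_j}(1,\xi)>\frac34$ for $j=k+1,k+2$.

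All six statements hold at time $0$. The estimates below are made up to a hypothetical first failure or exit from $\Omega$, and they show that neither occurs.

***Basic estimates:*** By (I), $\|x\|\le Cu^{7/8}$ and $\|E\|\le Cu^{7/4}$. No $A_q$ changes $x_0$, so $(\log u)'\in[-1.1,-0.9]$. This preserves the bounds on $u$.

The input $I_q=\chi_2L_q(x)+E_q$ satisfies $|I_q|\le Cu^{7/8}$. By (III), $\sigma_jI_{q_j}\ge u/2$ for $j=k+1,k+2$. Whenever $\mu_q=-10$, the ratio $f=|z_q|/u^{3/4}$ satisfies
$$f'\le-9f+o(1).\tag{12}$$
Since $\mu_q=-10$ at $|z_q|=6$, no $|z_q|$ exceeds $6$.

***The current state:*** The successors of $q_k$ have $|z|\le3$ during stage $k$. Hence $\mu_{q_k}=1$ when $2\le|z_{q_k}|\le5$. Therefore $\sigma_kz_{q_k}$ stays in $[3,6]$, and it is at least $4$ from time $T_k+1$ on.

***The previous and sleeping states:*** The variable $z_{q_{k-1}}$ keeps its sign until $T_k+1$, because its rate is at least $-11$ and its input is $o(1)$. Afterwards $\mu_{q_{k-1}}=-10$. Thus $\sigma_{k-1}z_{q_{k-1}}\ge-o(1)$ throughout the stage, and this state never enables a successor other than $q_k$.

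It follows that $\mathrm{on}_q=0$ for $q\notin\{q_{k-1},q_k,q_{k+1}\}$. By (12), property (II) persists.

***The next state:*** Its input has sign $\sigma_{k+1}$, so (c) persists. From time $T_k+1$ on it is enabled, its successors are asleep, and $s<\frac14$. Hence $\mu_{q_{k+1}}=1$, which gives $T_{k+1}<\infty$ and (a) at $T_{k+1}$.

Gronwall's inequality gives $|z_{q_{k+1}}|\le2u_k^{3/4}e^{1.1(\tau-T_k)}$. Consequently
$$T_{k+1}-T_k\ge\tfrac23\log(1/u_k)>1 .\tag{13}$$
Applying (12) to $q_{k-1}$ from time $T_k+1$ now gives $f(T_{k+1})\le Cu_k^{-3/4}u_k^6+o(1)<1$. This proves (b) at $T_{k+1}$.

***The seed of $q_{k+2}$:*** This state is asleep during stage $k$, with $\mu_{q_{k+2}}=-10$. The ratio $f=\sigma_{k+2}z_{q_{k+2}}/u$ satisfies $f(T_k)\ge-u_k^{-1/4}$, and $f'\ge8|f|+\frac12$ when $f\le0$. So $f$ becomes positive within time $\frac18\log(1+16u_k^{-1/4})$, and it stays positive. By (13), property (c) holds at $T_{k+1}$.

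***The registers:*** The common term $-\chi_1x$ cancels in the ratios $\xi_i$. The error $E$ contributes $O(u^{5/8})$ to $\xi'$, and sleeping states contribute $O(u^{11/8})$. Thus $\|\xi'\|_\infty\le u^{1/2}$ whenever all assignments are asleep.

Let $q_l$ be the assignment $\Xi_i\leftarrow\Xi_j+a$. During stages $l-1,l,l+1$, it is the only assignment that can be awake. Every register other than $i$ then moves at speed at most $u^{1/2}$. The gap $g=\xi_j+a-\xi_i$ satisfies
$$|g|'\le-\chi_{q_l}z_{q_l}^2|g|+2u^{1/2}.$$
Inductively, $|g|\le c+l+2\le u_l^{-1/8}$ at the start of these stages. During stage $l$ the damping rate is at least $8$. By (13), the gap at the end of the three stages is at most $u_l^5+2\int u^{1/2}$, with the integral taken over those stages.

An exact assignment is nonexpansive in the maximum norm. So the distance from $\xi$ to the true registers increases by at most $u_l^5+3\int u^{1/2}$. Outside such triples of stages, the accumulated error is therefore at most
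$$\sum_lu_l^5+3\int u^{1/2}\,d\tau=o(1),$$
where we used (I) and $T_l\ge l$. Inside a triple, the bound on the gap gives $\|\xi\|_\infty\le2(c+k+4)<u^{-1/8}$.

If $q_j$ is a test and $j\in\{k+1,k+2\}$, every earlier assignment has index $l\le j-4\le k-2$, and every later one has index at least $j+4$. Hence $\xi=\Xi^j+o(1)$ during stage $k$, which gives (III). For other states, (III) is immediate.

***The timer:*** Until the first unit of time in the last stage has passed, $\int|z_\star|=o(1)$. If there is no last stage, this holds forever. After that unit of time, $z_\star'\ge0.99z_\star$ until $z_\star=3$. Thus $\int|z_\star|\le3.1$. Since $\int\|E\|=o(1)$, we obtain $|s|\le\frac1{20}$.

This closes the induction and keeps the path in $\Omega$. If the run is infinite, then $T_k\to\infty$. If $q_k=\star$, the point $y(T_k)$ is $\Delta$-final for large $c$, and $T_k\ge k$. ∎

### A.4 Proof of Lemma 5.2

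Fix $T'$, and let $o(1)$ refer to $\Delta\to0$. Gronwall's inequality gives $x=o(1)$ on $[0,T']$, so all inputs $I_q$ are $o(1)$. The predecessor $p$ is idle and $\star$ has no successor. Hence all other states have $\mathrm{on}_q=0$ and remain $o(1)$. Also $|z_q|\le6$ and $|s|\le6.1$, so the path stays in $\operatorname{int}\mathcal C$.

On $[0,2]$ we have $|s|\le\frac1{20}+0.13<\frac14$. Thus $z_\star\ge4$ on $[1,2]$, which forces $|z_p(2)|\le6e^{-9}+o(1)<1$. From then on $\mathrm{on}_p=0$.

While $z_\star\ge1$ and $s\le\frac12$, we have $s'\ge0.004$. So, unless $z_\star$ has already fallen below $1$, we have $s\ge\frac12$ and $\mu_\star=-10$ from time $140$ on. In either case $z_\star$ falls below $1$ at some time in $[2,141]$.

After that time every $\mathrm{on}_q$ is zero, and all $z_q$ decay at rate at least $9$, up to $o(1)$. Then $s$ decays at rate at least $0.009$, up to $o(1)$. We conclude that $\|y(T')\|\le Ce^{-0.009T'}+o(1)$. Choose $T'$ large and then $\Delta$ small. ∎

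### A.5 Proof of Theorem 5.3

***Polynomials:*** By the Weierstrass theorem, choose rational polynomials $\mu_q^\circ(z,s)$ within $10^{-4}$ of $\mu_q$ on $\mathcal C$. Choose a rational polynomial $G(z)$ with $G(0)=0$ that is within $\frac12$ of $60[\max_q|z_q|-1]$.

Let $V(y)$ be the right side of (6) with all $\chi=1$, $\tilde\mu_q=\mu_q^\circ$ and $E=0$. Put $W=V+Gy$. Neither $G$ nor $W$ has a constant term. With $P$ a bound on their degrees, write
$$G=\sum_{p=1}^P\sum_{\mathbf i\in\{1,\dots,J\}^p}G_{\mathbf i}\,y_{i_1}\cdots y_{i_p},\qquad W_k=\sum_{p=1}^P\sum_{\mathbf i}W_{k,\mathbf i}\,y_{i_1}\cdots y_{i_p}.$$

Take $K,\lambda,\iota,\rho$ from Lemma A.2. The remaining constants are rational and are chosen in this order:

1. nonzero numbers $\psi_p$ close to $\psi^{(p)}_{\nu_*,0}(1)$;
2. small $h,\theta_0>0$, with $7Ph\le\frac14$;
3. a large $\Lambda$;
4. a large integer $M$.

We impose all conditions for both choices of $D$.

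***The rows:*** We define a random row with finitely many values and rational probabilities. Repeating rows then gives $X$.

Draw $p\in\{0,\dots,P\}$, giving each $p\ge1$ probability $\varpi=\frac2{JP(P+1)}$. Then $\mathbb Ep=1/J$. Draw independent uniform indices $i_1,\dots,i_p\in\{1,\dots,J\}$ and signs $\sigma_1,\dots,\sigma_p$. For $1\le k\le J$, set
$$\ell_0=\lambda,\qquad\ell_k=\lambda J\sum_{l:\,i_l=k}\sigma_l,\qquad\Gamma_0=\frac{\iota+\Theta G_{\mathbf i}}\lambda,\qquad\Gamma_k=\frac{h\,\Theta W_{k,\mathbf i}}{J\lambda},\qquad\Theta=\frac{\Lambda J^p\sigma_1\cdots\sigma_p}{\varpi h^p\psi_p}.$$
The terms containing $\Theta$ are zero when $p=0$.

The row has blocks $k=0,\dots,J$, each of length $M^2$. In block $k$, exactly $\rho M^2$ entries are $\pm K$, and they sum to $M\Gamma_k$. The other entries are $\pm1$, and they sum to $M(\ell_k-\Gamma_k)$.

Such blocks exist when $M$ is a large multiple of a suitable integer. Indeed, both counts and both signed counts are then even integers. The counts have order $M^2$, while the signed counts are $O(M)$. Finally, permute each block independently and uniformly.

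***Whitening:*** Let $Y_k=\frac1M\sum_iw_{k,i}$. These are orthonormal coordinates on the *diagonal*, the subspace of vectors that are constant on blocks. There $a^\top w=\ell^\top Y$. Independence of the signs gives $\mathbb E\ell\ell^\top=\lambda^2I$.

Consider any linear map that commutes with permutations inside blocks. It sends $\mathbf e_{k,1}-\mathbf e_{k,2}$ to a vector whose sign is reversed by swapping these two coordinates, that is, to a multiple of itself. By symmetry, the map is scalar on the mean-zero vectors of each block.

This applies to $\mathbb Eaa^\top$. Its trace on a block is $M^2(1-\rho+\rho K^2)=M^2\lambda^2$, and the constant direction contributes $\lambda^2$. The scalar is therefore $\lambda^2$, and $\mathbb Eaa^\top=\lambda^2I$.

***Coordinates:*** Put
$$R=\lambda\max\{Y_0,\|w\|/2\},\qquad y_k=\frac{JY_k}{hY_0},$$
and let $\zeta$ be the component of $w/(\lambda Y_0)$ orthogonal to the diagonal. We work where $Y_0>0$. For $y\in\mathcal C$ and $\zeta=0$,
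$$r:=\frac{a^\top w}{\lambda Y_0}=1+h\sum_l\sigma_ly_{i_l}\in[\tfrac34,\tfrac54].$$
For small $\zeta_0$, the ratios $a^\top w/(\lambda Y_0)$ stay in $[0.7,1.3]$ on the whole region. Whitening then gives $\|w\|\le1.3Y_0$, so $R=\lambda Y_0$ there. The argument of $D_\theta$ is bounded away from zero, so $H$ is smooth. Item 4 is immediate.

***The field on the diagonal:*** Every coordinate of the gradient has the same law $\nu$ of its modulus. It is the law of $r$ times an independent variable with law $\nu_*$, so $W_1(\nu,\nu_*)\le14Ph$. Thus a single function $\varphi=\varphi_{\nu,\theta}$ appears in (3) for all coordinates.

By symmetry, $H$ lies in the diagonal. By (4), equation (1) becomes
$$Y_k'=\frac R\Lambda\,\mathbb E\big[\Gamma_k\psi(r)-\ell_k\varphi(r)\big].$$
Define the symmetric functions
$$\Phi_p(t_1,\dots,t_p)=\frac1{2^p\psi_p}\int_{[-1,1]^p}\psi^{(p)}\Big(1+h\sum_ls_lt_l\Big)ds .$$
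Let $\widetilde G$ and $\widetilde W$ be obtained from $G$ and $W$ by multiplying each monomial $y_{i_1}\cdots y_{i_p}$ by $\Phi_p(y_{i_1},\dots,y_{i_p})$. Identity (5) gives the exact formulas
$$\mathcal G=\widetilde G-\frac{\kappa_0}\Lambda,\qquad\mathcal Y_k=\widetilde W_k-\widetilde Gy_k-\frac{\kappa_k-\kappa_0}\Lambda\,y_k.\tag{14}$$
Here $\kappa_0=\mathbb E[\lambda^2\varphi(r)-\iota\psi(r)]$. For $k\ge1$, averaging over one sign at a time gives
$$\kappa_k=J^2\lambda^2\,\mathbb E\sum_{l:\,i_l=k}\frac12\int_{-1}^1\varphi'\Big(1+hty_k+h\sum_{l'\ne l}\sigma_{l'}y_{i_{l'}}\Big)dt .$$
All $\kappa_k$ are bounded independently of $h,\Lambda,M$. With $\varphi$ held fixed, exchanging $y_k$ and $y_{k'}$ exchanges $\kappa_k$ and $\kappa_{k'}$. Hence
$$|\kappa_k-\kappa_{k'}|\le C|y_k-y_{k'}|\qquad(k,k'\ge1).\tag{15}$$

***Item 1:*** By Lemma A.1, the choices of $\psi_p,h,\theta_0$ make all $\Phi_p$ as close to $1$ as we wish, uniformly on $\mathcal C$. A large $\Lambda$ makes the $\kappa$ terms in (14) as small as we wish. In particular, $\mathcal G\ge59$ on $\Omega$.

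Each monomial in the $x$ part of $W$ is one coordinate $x_i$ times a monomial in $z$. Replacing $x_i$ by $0$ inside its factor $\Phi_p$ costs $O(\|x\|^2)$. The factor then no longer depends on $i$. Thus $(G-1)x$ remains a scalar multiple of $x$, and $z_q^2A_qx$ becomes $\Phi_3(0,z_q,z_q)z_q^2A_qx$. By (15), the $\kappa$ term is also a scalar multiple of $x$, up to $O(\|x\|^2)$. This gives the first line of (6).

In the same way, $L_q(x)$ becomes $\Phi_1(0)L_q(x)+O(\|x\|^2)$. Every other term of the $z_q$ equation keeps its factor $z_q$. Every term of the $s$ equation keeps its factor $s$ or $z_\star$. All resulting coefficients are as close as we wish to those of $V$, which proves item 1.

***Item 2:*** At a diagonal point with $R=1$, the derivative of $H$ commutes with permutations inside blocks. So it acts as a scalar $\varsigma_k$ on the mean-zero vectors of block $k$.

Let $\mathsf a_1,\mathsf a_2$ be the first two entries of that block in the random row. Perturb $w$ by $t(\mathbf e_{k,1}-\mathbf e_{k,2})$. By (3),
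$$H_{k,1}=\mathbb E\,\varphi_{\nu_t,\theta}\big(\mathsf a_1(r+t(\mathsf a_1-\mathsf a_2))\big),\qquad W_1(\nu_t,\nu_0)\le8|t| .$$
The difference $\varphi_{\nu_t,\theta}-\varphi_{\nu_0,\theta}$ is odd and $O(|t|)$, uniformly in $M$. By (4), its mean at $\mathsf a_1r$ is $O(|t|/M)$. Moreover, given $\mathsf a_1$ and $(p,\mathbf i,\sigma)$, the mean of $\mathsf a_2$ is $(M\ell_k-\mathsf a_1)/(M^2-1)=O(1/M)$. Therefore
$$\varsigma_k=\mathbb E\big[\mathsf a_1^2\varphi'(\mathsf a_1r)\big]+O(1/M).\tag{16}$$
For large $M$ this is positive, uniformly in $y\in\mathcal C$ and $\theta$, by Lemma A.1. On block $k$ we have $\mathcal Z=-(\varsigma_k/\Lambda+\mathcal G)\zeta+O(\|\zeta\|^2)$, which gives item 2.

***Item 3:*** At $y=0$ we have $r=1$ and $\nu=\nu_*$. By (14) and Lemma A.2, $\mathcal Y=0$ and $\mathcal G=-\kappa(\theta)/\Lambda<0$.

The Jacobian at $(0,0,0)$ is block triangular, because $\zeta=0$ is invariant. Its $y$ block is triangular in the order $x,z,s$, with diagonal entries close to $-1$, $-10$ and $-\frac1{100}$. Its $\zeta$ block has eigenvalues $-(\varsigma_k-\kappa(0))/\Lambda$. These are negative for large $M$, by (16) and item 3 of Lemma A.2. ∎

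### A.6 Proof of Theorem 3.1

Take $X$ from Theorem 5.3. Clearing its denominators multiplies all gradients by a constant, which is equivalent to changing $\epsilon$. It therefore suffices to treat the rational matrix.

Let $\widehat w^c$ be the point with $R=1$, $y=y^c$ and $\zeta=0$. Put
$$w^*(c)=-Qc^{300}\widehat w^c .$$
By item 4 of Theorem 5.3, this is a polynomial with integer coefficients for a suitable positive integer $Q$.

Translate $w^*(c)$ to the origin. Fix a sample sequence for which Theorem 4.1 holds, and follow the path it provides. We have $R_1=Qc^{300}(1+o(1))$, and $(y,\zeta)(0)$ is within $O(c^{-150})$ of $(y^c,0)$. By (2), the three equations of Theorem 5.3 hold with errors at most $C\min\{R^{-1/13},R_1^{-\gamma/13}\}$. The region of that theorem lies in $\mathcal O$. All estimates below are uniform in the allowed initial points.

***Running the program:*** Suppose $y\in\Omega$, $R\ge R_1/4$, and $\|\zeta\|$ is below a small fixed constant. Items 1 and 2 give
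$$(\log R)'\ge58,\qquad\|\zeta\|'\le-57\|\zeta\|+CR^{-1/13}.$$
Hence
$$R\ge\tfrac12R_1e^{58\tau},\qquad\|\zeta\|+R^{-1/13}\le Cc^{-23}e^{-4\tau}.\tag{17}$$
The conditions on $R$ and $\zeta$ therefore persist while $y\in\Omega$. For large $c$, it follows that $y$ is an imperfect solution with forcing $c^{-20}e^{-3\tau}$, and Theorem 5.1 applies.

If $c\notin S$, then (17) holds forever. Theorem 4.1 gives $\|w_t\|\to\infty$.

If $c\in S$, then for any fixed $\Delta$ and large $c$, the path reaches a $\Delta$-final point at a time $T\ge k(c)$. We have $F=\frac12\lambda^2\|w\|^2$ and $\frac\lambda2\|w\|\le R\le\lambda\|w\|$. So (17) gives $F(w(T))\ge e^{k(c)}F(w_1)$. By convexity, an iterate at one end of the current segment satisfies the same bound.

***Shutting down:*** By item 3, there is a positive definite quadratic form $\mathcal L(y,\zeta)$ whose derivative along $(\mathcal Y,\mathcal Z)$ is at most $-\mathcal L/C$. This holds on a small sublevel set $\mathcal N$ and for all $\theta\le\theta_1$, for some $\theta_1\in(0,\theta_0]$. Shrink $\mathcal N$ so that $\mathcal G\le-1/C$ on it for every $\theta\in[0,1]$.

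Apply Lemma 5.2 with $r$ small enough that the ball of radius $2r$ lies in $\mathcal N$. This fixes $T'$ and $\Delta$. During $[T,T+T']$, the size $R$ changes by a bounded factor, and $\zeta=o(1)$ by Gronwall's inequality. The lemma therefore applies for large $c$. At time $T+T'$, the path is in the interior of $\mathcal N$ and $R\ge R_1/C$.

***Returning to the solution:*** The errors in the three equations are $o(1)$, uniformly in time. While $\theta\le\theta_1$, the path stays in $\mathcal N$, and $(\log R)'$ lies between two negative constants. Thus $R$ reaches the fixed level at which $\theta=\theta_1$. The time needed tends to infinity with $c$, so $(y,\zeta)=o(1)$ on arrival.

The point $(y,\zeta)=(0,0)$ is an equilibrium for every $\theta$. By Gronwall's inequality, $(y,\zeta)$ remains $o(1)$ for any further fixed time, and $\log R$ keeps decreasing at a rate bounded away from zero. For large $c$, the path therefore enters any prescribed ball around $w=0$.

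Finally, $D_\theta(v)=1+O(1-\theta)$ for bounded $v$. Hence $H(w/R,\theta)=\lambda^2w/R+O(1-\theta)$ in every direction. On a small fixed ball we have $\theta>\frac23$, and (2) gives
$$\|w\|'\le-\frac{\lambda^2}{2\Lambda}\|w\| .$$
The path stays in this ball and tends to $0$. It cannot reach $0$ in finite time, since $\|w'\|\le C\|w\|$, so it never leaves $\mathcal O$. By Theorem 4.1, the iterates converge to the solution. ∎

### A.7 Proofs of Corollaries 3.2–3.4

**Proof of Corollary 3.2:** Apply Theorem 3.1 to a recursively enumerable set $S$ that is not decidable. Its conclusion holds almost surely for all large $c$, so its probability at a given $c$ tends to one. For all but finitely many $c$, the computable label vector $Xw^*(c)$ is thus convergent if $c\in S$ and divergent otherwise.

A recursively enumerable set as in the statement would make the complement of $S$ recursively enumerable. Then $S$ would be decidable, a contradiction. An algorithm that distinguishes the two cases would provide such a set. ∎

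**Proof of Corollary 3.3:** Suppose $k(c)\le B(Xw^*(c))$ for all but finitely many $c\in S$. Running the program for that many steps would then decide $S$, which is impossible. So the inequality fails for infinitely many $c\in S$, and the last assertion of Theorem 3.1 applies to them. ∎

**Proof of Corollary 3.4:** For (i), let each batch consist of $b$ copies of one row. For (ii), use the components $\tilde f_n=NF-(N-1)f_n$. Their average is $F$, and the average over the batch that omits $n$ is $f_n$. In both cases the iterates have the same law as in Theorem 3.1. ∎
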